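\documentclass[11pt,reqno]{amsart}
\usepackage{times,amssymb,amsthm,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\def\x{{\mathbf x}}
\def\y{{\mathbf y}}
\def\v{{\mathbf v}}
\def\om{\omega}
\def\cS{{\mathcal S}}
\def\sfh{{\mathsf h}}
\def\oM{\overline{M}}
\def\oR{\overline{R}}
\def\Mf{M_{\mathrm f}}
\def\Rf{R_{\mathrm f}}

\title[Grain-Correcting Codes with Read-Back]{Lower Bounds on the Size of
Grain-Correcting Codes with Read-Back}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Kashyap and Z\'emor proposed an upper bound $\oM(n,t)$ on the size of a binary code of length $n$
that corrects $t$ grain errors, for grains of at most two cells. We show that this quantity is
achievable when the write head reads back each cell before writing the next. With read-back, there
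are codes of size $(1-o(1))\oM(n,t)$ for every $t=o(n)$, and this is optimal when
$t=o(\sqrt{n/\log n})$. A constant fraction of $\oM(n,t)$ is achievable for $t\le\tau n$, for each
fixed $\tau<\phi^{-4}\approx0.1459$, where $\phi$ is the golden ratio. We also determine the optimal
rate of codes with read-back for every error fraction $\tau$. It equals the exponent of $\oM$ exactly
when $\tau\le\phi^{-4}$, and it falls to $1/2$ at $\tau=1/\sqrt8$.
\end{abstract}

\maketitle

\section{Introduction}

In the recording model of Mazumdar, Barg and Kashyap \cite{MBK11}, bits are written from left to
right on a track of $n$ cells. At most $t$ disjoint pairs of adjacent cells form \emph{grains} of
length two, at places unknown to the encoder and the decoder. The second cell of such a grain takes
the value written in the first. Let $M(n,t)$ be the largest number of messages that can be stored
without error. Kashyap and Z\'emor \cite{KZ13} used fractional coverings to bound $M(n,t)$ from
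above. The strongest of these bounds is
\begin{equation}\label{eq:oM}
\oM(n,t)=2\sum_{\om=0}^{n-1}\binom{n-1}{\om}\frac1{V(\om,t)},
\qquad V(\om,t)=\sum_{j=0}^t\binom{\om}{j}.
\end{equation}
It is proved for $t\le3$ in \cite[Theorem~4.1]{KZ13} and stated for all $t$ in
\cite[Conjecture~4.1]{KZ13}. Gabrys, Yaakobi and Dolecek \cite{GYD15} proved it for all $t$ in a model
that allows adjacent errors. For $t=\tau n$, the exponent $\oR(\tau)$ of \eqref{eq:oM} is computed in
\cite[Section~7]{KZ13}. It equals $\log\frac32$ for $\tau\ge\frac16$, and otherwise
\begin{equation}\label{eq:oR}
\oR(\tau)=\sfh(\nu)-\nu\,\sfh(\tau/\nu),\qquad
\nu=\tfrac14\bigl(1+\tau+\sqrt{\tau^2-6\tau+1}\bigr).
\end{equation}
Here $\sfh$ is the binary entropy function, and $\log$ is taken to base~2.

The known codes are far smaller than \eqref{eq:oM}. For large $\tau$ this is unavoidable: Sharov and
Roth \cite{SR15} showed that the optimal rate is $\frac12$ for all $\tau\ge\frac18$, while their lower
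bound exceeds $\frac12$ up to $\tau\approx0.0668$. In this paper, we identify a class of codes for
which \eqref{eq:oM} is the right measure. We let the write head \emph{read back} each cell before it
writes the next one. This is noiseless feedback, and we write $\Mf(n,t)$ and $\Rf(\tau)$ for the
optimal size and rate of such codes.

Our main result is a deterministic construction which gives
\[
\Mf(n,t)\ge(1-o(1))\,\oM(n,t)\qquad\text{for all } t=o(n).
\]
The construction stays within a constant factor of $\oM(n,t)$ up to any fixed error fraction below
$\phi^{-4}$, where $\phi=(1+\sqrt5)/2$. We prove a matching upper bound for $t=o(\sqrt{n/\log n})$. We
also find $\Rf(\tau)$ in closed form on all of $[0,\frac12]$. It coincides with \eqref{eq:oR} for
$\tau\le\phi^{-4}$, and is strictly smaller than $\oR(\tau)$ from there on. Thus $\phi^{-4}$ is the
exact threshold at which \eqref{eq:oM} can be improved exponentially by a bound that holds for codes
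with read-back. All of our lower bounds use read-back; we do not improve the lower bounds on $M(n,t)$
itself.

The closest earlier work concerns the Z-channel with feedback, or the half-lie game, whose codes can
be used in our setting (see Section~\ref{sec:defs}). For \emph{fixed} $t$, the optimal size for that
channel is $(1+o(1))\,t!\,2^{n+t}/n^t$, by Cicalese and Mundici \cite{CM00} for $t=1$ and by Dumitriu
and Spencer \cite{DS04} in general. The fixed-$t$ case of our lower bound follows from their work. For
$t=\tau n$, Deppe, Lebedev, Maringer and Polyanskii \cite{DLMP20} achieve the rate
$(1+\tau)\log\frac2{1+\tau}+\tau\log\tau$. This is $0.617$ at $\tau=0.1$, where $\Rf(\tau)$ is $0.649$.
To reach \eqref{eq:oM} for growing $t$, we have to use the fact that grain errors are never adjacent,
and to avoid the polynomial losses of the usual rate arguments.

Several of our tools are classical. Splitting the surviving messages in fixed proportions, and
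finishing with a zero-error code, goes back to Shannon \cite{Sha56}. Weighting messages by their error
counts goes back to Berlekamp \cite{Ber64}. Our rounding argument is close in spirit to the liar
machine of Cooper and Ellis \cite{CE09}. Rewriting a symbol that has failed to appear is also the basis
of the feedback scheme of Elishco and Permuter \cite{EP14} for the probabilistic Ising channel. The
adversary of Section~\ref{sec:Rupper} follows Blackwell's approachability strategy \cite{Bla56}.

Section~\ref{sec:defs} sets up the notation. The lower bound on $\Mf(n,t)$ is proved in
Section~\ref{sec:Mlower}, and the upper bound for small $t$ in Section~\ref{sec:Mupper}.
Sections~\ref{sec:Rlower} and~\ref{sec:Rupper} give matching bounds on $\Rf(\tau)$, and
Section~\ref{sec:concl} compares the result with the bounds of \cite{KZ13}. Two analytic estimates are
deferred to the appendices.

\section{Definitions and Notation}\label{sec:defs}

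Let $\Sigma=\{0,1\}$. A \emph{grain pattern} is a set $E\subseteq\{2,\ldots,n\}$ with no two
consecutive elements. If $\x\in\Sigma^n$ is written, then the recorded word $\y$ has $y_j=x_{j-1}$ for
$j\in E$, and $y_j=x_j$ otherwise. In a \emph{code with read-back}, $x_j$ is a function of the message
and of $y_1,\ldots,y_{j-1}$. The code \emph{corrects $t$ grain errors} if no $\y$ arises from two
different messages under grain patterns, not necessarily equal, of size at most $t$. Let $\Mf(n,t)$ be
the largest number of messages in such a code, and for $\tau\in[0,\frac12]$ let
\[
\Rf(\tau)=\limsup_{n\to\infty}\frac1n\log\Mf(n,\lceil\tau n\rceil).
\]

As in \cite{KZ13}, we work with the derivative sequence $y'_j=y_{j-1}\oplus y_j$, and write
$\om(\cdot)$ for Hamming weight. Since the encoder knows $y_{j-1}$, choosing $x_j$ is the same as
choosing $u_j=x_j\oplus y_{j-1}$. If $j\notin E$, then $y'_j=u_j$. If $j\in E$, then $j-1\notin E$, so
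$y_j=x_{j-1}=y_{j-1}$ and $y'_j=0$. The map from $u_j$ to $y'_j$ is therefore a Z-channel with feedback
in which no two errors are adjacent.

This leads to the following terminology. A \emph{strategy} is a function $\sigma$ from finite binary
words to $\Sigma$. Given $\v\in\Sigma^m$, we say that $\sigma$ \emph{attempts} at position $j$ if
$\sigma(v_1,\ldots,v_{j-1})=1$. An \emph{error} is a position $j$ at which $\sigma$ attempts and
$v_j=0$. The word $\v$ and the strategy $\sigma$ are \emph{consistent} if $\sigma$ attempts wherever
$v_j=1$ and no two errors are adjacent. In that case $\sigma$ is \emph{safe} after $\v$ if the last
position is an error, and \emph{exposed} otherwise. Every strategy is exposed after the empty word.
The \emph{ball} of $\sigma$ consists of the consistent words in $\Sigma^m$ with at most $t$ errors. Let
$K(m,t)$ be the largest number of strategies with pairwise disjoint balls.

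\begin{proposition}\label{prop:reduce}
For $n\ge2$, we have $\Mf(n,t)=2K(n-1,t)$.
\end{proposition}
\begin{proof}
The bit $y_1=x_1$ splits the messages into two classes that cannot be confused with each other. Within
a class, $\y$ is determined by $\y'$, and each message defines a strategy. If $\y$ arises from the
pattern $E$, then the errors lie in $E$. Conversely, the errors of a consistent word form a grain
pattern that produces this word. So the possible values of $\y'$ for a message are exactly the words in
its ball.
\end{proof}

In a pair of adjacent positions, a strategy that attempts at neither produces $00$, and one that
attempts at both cannot produce $00$. Hence $2k$ positions suffice to distinguish $2^k$ messages,
whatever the number of errors. We call this the \emph{pair code}; it plays the part of the repetition
code of \cite{MBK11}.

Finally, for $0<z\le1$, define
\[
\mu_1(z)=\frac{1+z}{2+z},\qquad
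\psi(z)=\frac{z\mu_1'(z)}{\mu_1(z)}=\frac{z}{(1+z)(2+z)},
\]
and let $\mu_2(z)$ be the positive root of
\begin{equation}\label{eq:mu2}
2\mu^2+(1-z)\mu=1.
\end{equation}
Both $\mu_1$ and $\mu_2$ take values in $[\frac12,1)$. The function $\psi$ is increasing, with
$\psi(\phi^{-1})=\phi^{-4}$ and $\psi(1)=\frac16$. Since
\[
2\mu_1^2+(1-z)\mu_1-1=\frac{z(1-z-z^2)}{(2+z)^2},
\]
the function $\mu_*=\max\{\mu_1,\mu_2\}$ equals $\mu_1$ for $z\le\phi^{-1}$, and equals $\mu_2>\mu_1$
for $z>\phi^{-1}$. At $z=\phi^{-1}$, both are equal to $\phi^{-1}$.

\section{A Lower Bound on $\Mf(n,t)$}\label{sec:Mlower}

The construction rests on a simple observation. An attempt made immediately after an error must
succeed. If the encoder always tries again at once, then each of the $\om$ ones in the recorded
derivative is either on time or one position late, and at most $t$ of them are late. This gives the
$V(\om,t)$ possibilities that appear in \eqref{eq:oM}. The task is to pack the resulting balls with
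almost no waste.

\begin{theorem}\label{thm:main}
For each $\tau\in(0,\phi^{-4})$, there is a constant $c(\tau)>0$ such that
\[
\Mf(n,t)\ge c(\tau)\,\oM(n,t)\qquad\text{whenever }1\le t\le\tau(n-1).
\]
The constants can be chosen so that $c(\tau)\to1$ as $\tau\to0$. In particular,
$\Mf(n,t)\ge(1-o(1))\,\oM(n,t)$ for $1\le t=o(n)$.
\end{theorem}

The proof occupies the rest of this section. We first show how a large set of messages can imitate a
single randomized encoder. We then choose that encoder, and finally separate the few messages that
remain.

\subsection{Rounding a Randomized Encoder}

A \emph{rule} assigns two numbers $a,b\in[0,1]$ to each finite binary word. It defines a
\emph{random writer} which, having seen that word, attempts at the next position with probability $a$
if it is exposed, and with probability $b$ if it is safe. Given a fixed word $\v\in\Sigma^m$, the
writer is \emph{eliminated} as soon as it ceases to be consistent with $\v$. Let $P_\v(s)$ be the
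probability that it survives all of $\v$ with exactly $s$ errors. For $1\le i\le m$, let $q_i(\v)$ be
the probability that it survives positions $i+1,\ldots,m$ when started after position $i$, maximized
over the two starting states.

\begin{lemma}\label{lem:round}
For every rule and every integer $L\ge0$, there are $L$ strategies with the following property. For
all $\v\in\Sigma^m$ and all $s$, the number of these strategies that are consistent with $\v$ with at
most $s$ errors is at most
\[
L\sum_{s'\le s}P_\v(s')+3\sum_{i=1}^m q_i(\v).
\]
\end{lemma}
\begin{proof}
We define the strategies by induction on the length of the word seen so far. List the consistent
exposed strategies in order of increasing error count, breaking ties by message number. The $i$th one
attempts if and only if $\lfloor ia\rfloor>\lfloor(i-1)a\rfloor$. Thus, exactly $\lfloor ia\rfloor$ of
the first $i$ attempt, for every $i$. Treat the consistent safe strategies in the same way, with $b$ in
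place of $a$. Inconsistent strategies do not attempt.

Fix $\v$. Let $X_j(s)$ and $Y_j(s)$ be the numbers of exposed and safe strategies that are consistent
with $v_1,\ldots,v_j$ with at most $s$ errors. Both vanish for $s<0$, and for $s\ge0$ we have
$X_0(s)=L$ and $Y_0(s)=0$. If $v_{j+1}=1$, then
\[
X_{j+1}(s)=\lfloor aX_j(s)\rfloor+\lfloor bY_j(s)\rfloor,\qquad Y_{j+1}(s)=0.
\]
If $v_{j+1}=0$, then
\[
X_{j+1}(s)=X_j(s)-\lfloor aX_j(s)\rfloor+Y_j(s)-\lfloor bY_j(s)\rfloor,
\qquad Y_{j+1}(s)=\lfloor aX_j(s-1)\rfloor.
\]
Without the floors, this is the linear recursion satisfied by the corresponding probabilities for the
random writer. It would give $X_m(s)+Y_m(s)=L\sum_{s'\le s}P_\v(s')$.

The floors at position $i$ add sequences $\xi(\cdot)$ and $\xi'(\cdot)$ to $X_i$ and $Y_i$, with
$|\xi|\le2$ and $|\xi'|\le1$. By linearity, their contribution to $X_m(s)+Y_m(s)$ is
$\sum_k\bigl(g_k\,\xi(s-k)+g_k'\,\xi'(s-k)\bigr)$. Here $g_k$ (resp.\ $g'_k$) is the probability that a
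writer which is exposed (resp.\ safe) after position $i$ survives to the end with exactly $k$ further
errors. Since $\sum_kg_k$ and $\sum_kg'_k$ are at most $q_i(\v)$, the contribution is at most
$3q_i(\v)$.
\end{proof}

\subsection{The Retry Rule}\label{sec:retry}

Fix $0<z<\phi^{-1}$, and put $\mu=\mu_1(z)$ and
\[
\kappa=\frac z\mu=\frac{z(2+z)}{1+z}<1.
\]
Note that $\kappa$ increases with $z$. Define $p_1=0$ and $p_{r+1}=\kappa(1-p_r)$, so that
$0\le p_r\le\kappa$ for all $r$. Set $\alpha_0=0$ and $\alpha_r=\mu^r(1-p_r)$ for $r\ge1$. Then
\begin{equation}\label{eq:alpha}
z\alpha_{r-1}=\mu^rp_r,\qquad \alpha_r+z\alpha_{r-1}=\mu^r\qquad(r\ge1).
\end{equation}
Let $U_g=\sum_{r>g}\alpha_r$. Summing the second identity over $r>g$, and using $\mu/(1-\mu)=1+z$, we
obtain
\[
(1+z)U_g+z\alpha_g=(1+z)\mu^g.
\]
Hence $U_0=1$ and $U_g\le\mu^g$.

The \emph{retry rule} assigns $a=\alpha_{g+1}/U_g$ and $b=1$ to every word that ends in exactly $g$
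zeros. In other words, at the start and after each recorded $1$, the writer draws a number $r$ with
probability $\alpha_r$ and makes its next attempt $r$ positions later. If that attempt fails, it
attempts again at once.

\begin{lemma}\label{lem:decay}
For the retry rule and every $\v$, we have $3\sum_iq_i(\v)\le B$, where $B=144/(1-\kappa)^2$.
\end{lemma}
\begin{proof}
Let $\delta=(1-\kappa)/4$. We have $a\ge\alpha_{g+1}/\mu^g\ge\delta$ and
$1-a\ge\alpha_{g+2}/\mu^g\ge\delta$. Consider an exposed writer. If the next symbol is $1$, it is
eliminated unless it attempts. If the next symbols are $00$, it is eliminated if it attempts at the
first. If they are $01$, it is eliminated if it attempts at neither. A safe writer is eliminated by a
$0$, and becomes exposed after a $1$. So, from either state, any three positions eliminate the writer
with probability at least $\delta^2$. Therefore
$q_i(\v)\le(1-\delta^2)^{\lfloor(m-i)/3\rfloor}$, and $\sum_iq_i(\v)\le3/\delta^2$.
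\end{proof}

Now write $\v=0^{r_1-1}1\cdots0^{r_\om-1}1\,0^g$. The writer survives a block $0^{r-1}1$ with no error
with probability $\alpha_r$, and with one error with probability $\alpha_{r-1}$. For the final block
$0^g$, these probabilities are $U_g$ and $\alpha_g$. By \eqref{eq:alpha}, with $\zeta$ an
indeterminate,
\begin{equation}\label{eq:gf}
\sum_sP_\v(s)z^s\zeta^s
=\mu^{m-g}\,(U_g+z\alpha_g\zeta)\prod_{i=1}^{\om}(1-p_{r_i}+p_{r_i}\zeta).
\end{equation}
The product is the generating function of a sum $S$ of independent Bernoulli variables, each with mean
at most $\kappa$. As $U_g$ and $\alpha_g$ are at most $\mu^g$, it follows that
\begin{equation}\label{eq:Pv}
P_\v(s)\le\mu^mz^{-s}\bigl(\Pr[S=s]+z\Pr[S=s-1]\bigr).
\end{equation}
Bounding these probabilities by $1$ would cost a factor of order $\sqrt t$. Instead, we compare them
with
\[
\rho_s=\frac{s^se^{-s}}{s!}\qquad(\rho_0=1),
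\]
the largest probability that a Poisson distribution can give to $s$. The next lemma is proved in
Appendix~A.

\begin{lemma}\label{lem:poisson}
There is a non-decreasing function $\gamma:(0,1)\to[1,\infty)$, with $\gamma(\kappa)\to1$ as
$\kappa\to0$, such that the following holds. If $S$ is a finite sum of independent Bernoulli variables
with means at most $\kappa$, then $\Pr[S=s]\le\gamma(\kappa)\rho_s$ for all $s\ge0$.
\end{lemma}

\subsection{Separating the Remaining Messages}

We keep the notation $z,\mu,\kappa,B$ from Section~\ref{sec:retry}.

\begin{proposition}\label{prop:code}
Let $t,k\ge1$ and $m\ge3k$, and suppose that $\Lambda>0$ satisfies
\begin{equation}\label{eq:cond}
40z\Lambda+B\le2^k,\qquad\Lambda\le2^{3k}-2^{2k+1}.
\end{equation}
Then
\[
K(m,t)\ge\left\lfloor\frac{\Lambda\,2^{-3k}}{\gamma(\kappa)}\,G\right\rfloor,
\qquad\text{where }G=\frac{\mu^{-m}z^t}{\rho_t}.
\]
\end{proposition}
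\begin{proof}
Let $L$ be the claimed lower bound, and put $m'=m-3k$. Since $\mu\ge\frac12$, we have
$L\mu^{m'}z^{-t}\gamma(\kappa)\rho_t\le\Lambda$. On the first $m'$ positions, use the $L$ strategies
that Lemma~\ref{lem:round} provides for the retry rule. For $\v\in\Sigma^{m'}$, \eqref{eq:Pv} gives
\[
\sum_{s\le t}P_\v(s)\le\mu^{m'}z^{-t}\Bigl(\Pr[S=t]+2\sum_{i=1}^tz^i\Pr[S=t-i]\Bigr).
\]
The same bound without the term $\Pr[S=t]$ holds for $\sum_{s\le t-1}P_\v(s)$.

By Stirling's bounds, $\rho_s\le(s+1)^{-1/2}$ for all $s\ge0$, and $\rho_t\ge1/(e\sqrt t)$. For
$1\le i\le t$ we have $i(t-i+1)\ge t$, and hence $\rho_{t-i}\le e\,i\,\rho_t$. Moreover,
\[
2e\sum_{i\ge1}iz^i=\frac{2ez}{(1-z)^2}\le2e\phi^4z\le40z.
\]
By Lemmas~\ref{lem:round}--\ref{lem:poisson}, the number of strategies consistent with $\v$ with fewer
than $t$ errors is at most $40z\Lambda+B\le2^k$. The number with at most $t$ errors is at most
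$\Lambda+40z\Lambda+B\le2^{3k}-2^{2k}$.

On the last $3k$ positions, the strategies with fewer than $t$ errors make no attempt for $k$
positions, and then identify themselves with the pair code. The strategies with exactly $t$ errors
cannot suffer another one. They send distinct words of length $3k$ that do not begin with $0^k$, of
which there are $2^{3k}-2^{2k}$. The resulting balls are pairwise disjoint.
\end{proof}

For the right choice of $z$, the quantity $G$ also governs \eqref{eq:oM}. This is the content of the
following lemma, proved in Appendix~B.

\begin{lemma}\label{lem:oM}
There is a bounded function $\beta$ on $(0,\phi^{-1}]$, with $\beta(z)\to1$ as $z\to0$, such that for
all positive integers $m,t$ with $t/m=\psi(z)$,
\[
\oM(m+1,t)\le2\beta(z)\,\frac{\mu_1(z)^{-m}z^t}{\rho_t}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $m=n-1$, and define $z$ by $\psi(z)=t/m$. Since $t/m\le\tau<\phi^{-4}$, we have $z<\phi^{-1}$, and
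$B$ and $\gamma(\kappa)$ are bounded in terms of $\tau$ alone. Take $\Lambda=1$, and fix $k=k(\tau)$ so
that \eqref{eq:cond} holds for all such $z$. If $m\ge3k$, then Proposition~\ref{prop:code} and the
trivial bound $K(m,t)\ge1$ give
\[
K(m,t)\ge\frac{2^{-3k}}{2\gamma(\kappa)}\,G.
\]
The first claim then follows from Proposition~\ref{prop:reduce} and Lemma~\ref{lem:oM}. If $m<3k$, then
$\oM(n,t)\le2^{3k}$, and the claim holds with $c(\tau)\le2^{-3k}$.

For the second claim, fix any $k\ge10$, and take $\Lambda=2^{3k}-2^{2k+1}$. When $\tau$ is small
enough, we have $\kappa\le\frac12$, so that $B\le576$, as well as $40z\Lambda\le1$ and
$m\ge1/\tau\ge3k$. Thus \eqref{eq:cond} holds, and
\[
K(m,t)\ge\frac{1-2^{1-k}}{\gamma(\kappa)}\,G-1.
\]
The function $\zeta\mapsto\zeta^t\mu_1(\zeta)^{-m}$ has logarithmic derivative
$(t-m\psi(\zeta))/\zeta$, so its maximum on $(0,1]$ is at $\zeta=z$. Comparing with $\zeta=1$ gives
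$G\ge(3/2)^m\ge(3/2)^{1/\tau}$. As $\tau\to0$, both $\gamma(\kappa)$ and $\beta(z)$ tend to $1$,
uniformly in $n$ and $t$. Hence $\Mf(n,t)/\oM(n,t)\ge1-2^{1-k}-o(1)$, and $k$ was arbitrary.
\end{proof}

\section{An Upper Bound on $\Mf(n,t)$}\label{sec:Mupper}

The fractional coverings of \cite{KZ13} were designed for the balls of fixed words, and the ball of a
strategy may contain words of very different weights. We use a different covering, which puts extra
mass on words of low weight. It refines the typicality arguments used for fixed $t$ in \cite{DS04} and
\cite{MBK11}.

\begin{theorem}\label{thm:small}
If $1\le t=o(\sqrt{n/\log n})$, then
\[
\Mf(n,t)=(1+o(1))\,\oM(n,t)=(1+o(1))\,\frac{t!\,2^{n+t}}{n^t}.
\]
\end{theorem}
\begin{proof}
Let $m=n-1$, $m_0=\lfloor m/2\rfloor$ and $\Delta=\sqrt{m\ln m}$, so that $t\Delta/m\to0$. Call a
$t$-element set $I\subseteq\{1,\ldots,m_0\}$ \emph{admissible} if its $j$th largest element is at most
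$m/2-\Delta\sqrt j$ for $j=1,\ldots,t$. A uniformly random set violates the $j$th condition with
probability at most
\[
\binom tj\Bigl(\frac{2\Delta\sqrt j}{m_0}\Bigr)^j\le\Bigl(\frac{2et\Delta}{m_0}\Bigr)^j.
\]
These bounds sum to $o(1)$, so the number of admissible sets is $N=(1+o(1))(m/2)^t/t!$.

Fix a strategy. Given an admissible $I$, place an error on the first attempt to record the $i$th $1$,
for each $i\in I$, and nowhere else. Any two of these errors are separated by a recorded $1$, so we
obtain a word $\v$ in the ball of the strategy. This word determines $I\cap\{1,\ldots,\om(\v)\}$. If
$I$ has $j\ge1$ further elements, then $\om(\v)<m/2-\Delta\sqrt j$, and there are at most $m^j$ choices
for those elements. Hence $\v$ arises from at most
\[
w(\v)=1+\sum_{j\ge1}m^j\,\mathbf 1\bigl[\om(\v)<m/2-\Delta\sqrt j\,\bigr]
\]
admissible sets. It follows that every ball has total $w$-weight at least $N$. By Hoeffding's
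inequality, the $j$th indicator equals $1$ on at most a fraction $m^{-2j}$ of $\Sigma^m$. Therefore
\[
K(m,t)\le\frac1N\sum_{\v\in\Sigma^m}w(\v)\le\frac{2^m}{N}\sum_{j\ge0}m^{-j},
\]
and so $\Mf(n,t)\le(1+o(1))\,t!\,2^{n+t}/n^t$.

On the other hand, all but a fraction $o(1)$ of the words in $\Sigma^m$ have weight
$\om\le m/2+\Delta$. For these, $V(\om,t)\le\binom{\om+t}t\le(1+o(1))(m/2)^t/t!$. Thus
$\oM(n,t)\ge(1-o(1))\,t!\,2^{n+t}/n^t$, and Theorem~\ref{thm:main} completes the proof.
\end{proof}

\section{A Lower Bound on $\Rf(\tau)$}\label{sec:Rlower}

For $\tau\in[0,\frac12]$, define
\begin{equation}\label{eq:C}
C(\tau)=\sup_{0<z\le1}\bigl[\tau\log z-\log\mu_*(z)\bigr].
\end{equation}
The retry rule requires $z<\phi^{-1}$. For larger $z$ we use a second rule, under which the writer
sometimes waits after an error.

\begin{proposition}\label{prop:Rlower}
For $\tau\in[0,\frac12]$, we have
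$\liminf_{n\to\infty}\frac1n\log\Mf(n,\lceil\tau n\rceil)\ge C(\tau)$.
\end{proposition}
\begin{proof}
Fix $z\in(0,1]$, and let $\mu=\mu_*(z)$. We claim that there is a rule with
\begin{equation}\label{eq:weighted}
\sum_sP_\v(s)z^s\le2\mu^m\qquad\text{for all $m$ and all }\v\in\Sigma^m.
\end{equation}
For $z<\phi^{-1}$, this is \eqref{eq:gf} at $\zeta=1$.

Suppose that $z\ge\phi^{-1}$, so that $\mu=\mu_2(z)$. Since $2z^2+(1-z)z\ge1$, we have $\mu\le z$.
Parse $\v$ from the left into the \emph{phrases} $1$, $01$ and $00$. At the first position of a phrase,
take $a=b=\mu$. At the second position, take $a=0$ and $b=\mu/z$. A writer that survives a phrase is
exposed at the end of it, so the left side of \eqref{eq:weighted} is a product of one factor for each
phrase. The factor is $\mu$ for the phrase $1$, and $z\mu\cdot\mu/z=\mu^2$ for the phrase $01$. For the
phrase $00$, it is
\[
(1-\mu)+z\mu(1-\mu/z)=\mu^2,
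\]
by \eqref{eq:mu2}. An unfinished phrase at the end contributes $1-\mu+z\mu\le1\le2\mu$. This proves
\eqref{eq:weighted}.

Now apply Lemma~\ref{lem:round} with $L=\lfloor\mu^{-m}z^t\rfloor$. By \eqref{eq:weighted}, we have
$\sum_{s\le t}P_\v(s)\le2\mu^mz^{-t}$. So at most $3m+2$ strategies are consistent with any $\v$ with
at most $t$ errors. Separating them with the pair code gives
\[
K\bigl(m+2\lceil\log(3m+2)\rceil,\,t\bigr)\ge\lfloor\mu^{-m}z^t\rfloor.
\]
Take $t=\lceil\tau n\rceil$ and $m=n-O(\log n)$, and then take the supremum over $z$.
\end{proof}

\section{An Upper Bound on $\Rf(\tau)$}\label{sec:Rupper}

We now show that the two rules above are optimal. The first step is a weighted covering inequality
that holds for every strategy. Write $s_\sigma(\v)$ for the number of errors of $\sigma$ on a
consistent word $\v$.

\begin{lemma}\label{lem:dual}
For every $z\in(0,1]$ and $\ell\ge0$, there is a probability distribution $Q$ on $\Sigma^\ell$ such
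that every strategy $\sigma$ satisfies
\begin{equation}\label{eq:dual}
\sum_{\v\text{ consistent with }\sigma}Q(\v)\,z^{s_\sigma(\v)}\ge\mu_*(z)^\ell.
\end{equation}
\end{lemma}
\begin{proof}
Let $\mu=\mu_*(z)$. Suppose first that $\mu=\mu_1(z)$, so that $1-\mu=\mu/(1+z)$. Under $Q$, let the
symbols be independent, each equal to $0$ with probability $\mu$. Let $W_\ell$ be the minimum over
$\sigma$ of the left side of \eqref{eq:dual}. Let $W'_\ell$ be the same minimum when an error in the
first position is forbidden. Then $W_0=W'_0=1$. Considering whether $\sigma$ attempts at the first
position, we find
\[
W_{\ell+1}\ge\min\bigl\{\mu W_\ell,\ (1-\mu)W_\ell+z\mu W'_\ell\bigr\},
\qquad W'_{\ell+1}\ge(1-\mu)W_\ell.
\]
By induction, $W_\ell\ge\mu^\ell$ and $W'_\ell\ge\mu^\ell/(1+z)$.

Suppose next that $\mu=\mu_2(z)$. Concatenate independent phrases $1$, $01$ and $00$, with
probabilities $(1-z)\mu$, $\mu^2$ and $\mu^2$; these sum to $1$ by \eqref{eq:mu2}. Let $Q$ be the law
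of the first $\ell$ symbols. The case $\ell=0$ is trivial. For $\ell=1$, the sum in \eqref{eq:dual} is
$2\mu^2$ or $(1-z)\mu+2z\mu^2$, and both are at least $\mu$.

For $\ell\ge2$, we use induction, keeping only those words whose first phrase does not end in an
error. Let $u=\sigma(0)$. If $\sigma$ does not attempt at the first position, then the words that begin
with $0u$ contribute at least $\mu^2\mu^{\ell-2}$. If it does attempt, then the words that begin with
$1$ contribute at least $(1-z)\mu\,\mu^{\ell-1}$, and those that begin with $0u$ contribute at least
$z\mu^2\mu^{\ell-2}$. In both cases, the total is at least $\mu^\ell$.
\end{proof}

The sum in \eqref{eq:dual} includes words with too many errors, so the lemma does not by itself bound
$K(m,t)$. We apply it to short blocks, and lower $z$ whenever errors are being spent too quickly.

\begin{proposition}\label{prop:Rupper}
If $0\le\tau_0<\tau\le\frac12$, then $\Rf(\tau)\le C(\tau_0)$.
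\end{proposition}
\begin{proof}
Fix $\ell\ge2$. Let $m=n-1$ and $t=\lceil\tau n\rceil$, and let $\cS_0$ be a set of $K(m,t)$ strategies
with disjoint balls. We build a word from $k=\lfloor m/\ell\rfloor$ blocks of length $\ell$. After $i$
blocks, we will have a non-empty set $\cS_i\subseteq\cS_0$ of strategies, all consistent with the word
so far, and all with the same number $s_1+\cdots+s_i$ of errors. Put
\[
D_i=\sum_{j=1}^i(s_j-\tau_0\ell),\qquad \lambda_i=\frac{\max\{D_i,0\}}{\ell^2}.
\]

To build block $i+1$, let $z=2^{-\lambda_i}$. At least half of the strategies in $\cS_i$ agree on
whether to attempt at the next position. Keep these, and let that position be recorded without error,
so that they are all exposed. Apply Lemma~\ref{lem:dual} to each of them on the remaining $\ell-1$
positions, and sum the inequalities. There are at most $\ell$ possible error counts. So there are a
continuation and a count $s_{i+1}$ such that the set $\cS_{i+1}$ of kept strategies consistent with
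that continuation, with exactly $s_{i+1}$ new errors, satisfies
\[
|\cS_{i+1}|\,z^{s_{i+1}}\ge\frac{|\cS_i|\,\mu_*(z)^\ell}{2\ell}.
\]
By \eqref{eq:C}, $-\log\mu_*(z)\le C(\tau_0)+\tau_0\lambda_i$. Hence
\begin{equation}\label{eq:step}
\log|\cS_i|-\log|\cS_{i+1}|\le\ell\,C(\tau_0)+\log(2\ell)-\lambda_i(D_{i+1}-D_i).
\end{equation}

Let $f(D)=\max\{D,0\}^2/(2\ell^2)$. Then $f'(D_i)=\lambda_i$, and $f'$ is Lipschitz with constant
$\ell^{-2}$. Since $|D_{i+1}-D_i|\le\ell$, we have
\[
f(D_{i+1})-f(D_i)\le\lambda_i(D_{i+1}-D_i)+\tfrac12.
\]
Adding this to \eqref{eq:step} and summing over $i$, we obtain
\begin{equation}\label{eq:total}
\log|\cS_0|-\log|\cS_k|+f(D_k)\le k\bigl(\ell\,C(\tau_0)+\log(2\ell)+\tfrac12\bigr).
\end{equation}
Since $|\cS_k|\le|\cS_0|$, this forces $D_k\le O(\sqrt m)$, with a constant depending on $\ell$. The
strategies in $\cS_k$ have thus suffered at most $\tau_0m+O(\sqrt m)$ errors, which is at most $t$ for
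large $n$. Continuing each of them without error over the last $m-k\ell<\ell$ positions gives a word in
its ball. The balls are disjoint, so $|\cS_k|\le2^\ell$. Now \eqref{eq:total} yields
\[
\Rf(\tau)\le C(\tau_0)+\frac{\log(2\ell)+\frac12}{\ell},
\]
and we let $\ell\to\infty$.
\end{proof}

It remains to evaluate \eqref{eq:C}. As a function of $\log z$, the bracket there has derivative
$\tau-z\mu_*'(z)/\mu_*(z)$ for $z\ne\phi^{-1}$. On $(0,\phi^{-1})$, the subtracted term is $\psi(z)$,
which increases from $0$ to $\phi^{-4}$. On $(\phi^{-1},1]$, put $A=1/\mu_2(z)$, which decreases from
$\phi$ to $\sqrt2$. By \eqref{eq:mu2},
\begin{equation}\label{eq:A}
z=\frac{(2-A)(1+A)}{A},\qquad \frac{z\mu_2'(z)}{\mu_2(z)}=\frac{(2-A)(1+A)}{A^2+2}.
\end{equation}
The second expression increases with $z$, from $1/(\phi+3)$ to $1/\sqrt8$. The bracket is therefore
concave in $\log z$, and for $\tau>0$ there are four cases.

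If $\tau\le\phi^{-4}$, the maximum is at the solution of $\psi(z)=\tau$. Put $\nu=1/(2+z)$, so that
$\tau/\nu=z/(1+z)$. Then $2\nu^2-(1+\tau)\nu+\tau=0$, and $\nu$ is the larger root because
$\nu^2\ge\frac19>\tau/2$. So $\nu$ is the number in \eqref{eq:oR}, and
\begin{equation}\label{eq:ident}
\sfh(\nu)-\nu\,\sfh(\tau/\nu)=\log(2+z)-\log(1+z)+\tau\log z.
\end{equation}
Thus $C(\tau)=\oR(\tau)$. If $\phi^{-4}\le\tau\le1/(\phi+3)$, the maximum is at $z=\phi^{-1}$. If
$1/(\phi+3)\le\tau\le1/\sqrt8$, it is at the point where the second expression in \eqref{eq:A} equals
$\tau$, that is, where $(1+\tau)A^2-A-2(1-\tau)=0$. For larger $\tau$, it is at $z=1$.

In particular, $C$ is continuous on $[0,\frac12]$, with $C(0)=1=\Rf(0)$. Letting $\tau_0\to\tau$ in
Proposition~\ref{prop:Rupper}, and using Proposition~\ref{prop:Rlower}, we arrive at the following
result.

\begin{theorem}\label{thm:rate}
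For $\tau\in[0,\frac12]$, the limit superior defining $\Rf(\tau)$ is a limit, and
\[
\Rf(\tau)=
\begin{cases}
\oR(\tau) & \text{if } 0\le\tau\le\phi^{-4},\\[2pt]
(1-\tau)\log\phi & \text{if } \phi^{-4}\le\tau\le\frac1{\phi+3},\\[2pt]
(1-\tau)\log A+\tau\log\bigl((2-A)(1+A)\bigr) & \text{if } \frac1{\phi+3}\le\tau\le\frac1{\sqrt8},\\[2pt]
\frac12 & \text{if } \frac1{\sqrt8}\le\tau\le\frac12,
\end{cases}
\]
where $\oR$ is given by \eqref{eq:oR} and $A=\dfrac{1+\sqrt{9-8\tau^2}}{2(1+\tau)}$. The three
breakpoints are approximately $0.1459$, $0.2165$ and $0.3536$.
\end{theorem}

\section{Concluding Remarks}\label{sec:concl}

The calculation leading to \eqref{eq:ident} is valid for all $\tau\le\frac16$, and
$\mu_1(1)=\frac23$. Hence, on the whole range,
\[
\oR(\tau)=\sup_{0<z\le1}\bigl[\tau\log z-\log\mu_1(z)\bigr].
\]
For $\tau>\phi^{-4}$, this supremum is attained only at a point $z>\phi^{-1}$, and $\mu_*>\mu_1$ at all
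such points. Comparing with \eqref{eq:C}, we see that $\Rf(\tau)\le\oR(\tau)$, with equality if and
only if $\tau\le\phi^{-4}$. So the range of $\tau$ in Theorem~\ref{thm:main} cannot be extended past
$\phi^{-4}$.

Table~\ref{table:rates} compares $\Rf(\tau)$ with $\oR(\tau)$ and with the information-theoretic bound
of \cite[Theorem~6.1]{KZ13}. Since ordinary codes have rate $\frac12$ for $\tau\ge\frac18$ \cite{SR15},
read-back strictly increases the rate on $[\frac18,\frac1{\sqrt8})$. It is of no help to the rate for
$\tau\ge\frac1{\sqrt8}$.

\begin{table}[ht]
\begin{center}
\begin{tabular}{|c||c|c|c|c|c|c|c|}\hline
$\tau$ & 0.05 & 0.10 & 0.125 & 0.20 & 0.25 & 0.30 & 0.40\\ \hline\hline
\cite[Theorem~6.1]{KZ13} & 0.808 & 0.710 & 0.674 & 0.596 & 0.561 & 0.536 & 0.508\\ \hline
$\oR(\tau)$ & 0.768 & 0.649 & 0.613 & 0.585 & 0.585 & 0.585 & 0.585\\ \hline
$\Rf(\tau)$ & 0.768 & 0.649 & 0.613 & 0.555 & 0.524 & 0.506 & 0.500\\ \hline
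\end{tabular}
\end{center}
\caption{The rate bounds of \cite{KZ13} and the optimal rate with read-back, to three decimal places.}
\label{table:rates}
\end{table}

Two questions remain. First, we have not shown that $\oM(n,t)$ is an upper bound on $\Mf(n,t)$ at
finite lengths. Outside the range of Theorem~\ref{thm:small}, our upper bound matches
Theorem~\ref{thm:main} only in the exponent, and we do not know whether the ratio $\Mf/\oM$ stays
bounded. Second, our codes read back every cell. It would be interesting to know how much of the gain
survives when the head can read only after a delay.

\section*{Appendix A}

We prove Lemma~\ref{lem:poisson}. Let $\gamma(\kappa)$ be the supremum of $\Pr[S=s]/\rho_s$ over all
$s\ge0$ and all sums $S$ of the stated kind. It is non-decreasing and at least $1$. Let
$\theta_1,\theta_2,\ldots$ be the means of the summands, and let $\lambda=\sum_i\theta_i$. For every
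$s$,
\begin{equation}\label{eq:smalls}
\Pr[S=s]\le\prod_i(1-\theta_i)\cdot\frac1{s!}\Bigl(\sum_i\frac{\theta_i}{1-\theta_i}\Bigr)^s
\le\frac{e^{-\lambda}\lambda^s}{(1-\kappa)^s\,s!}\le\frac{\rho_s}{(1-\kappa)^s}.
\end{equation}

For large $s$, fix $\varepsilon,\kappa_0\in(0,1)$, and assume that $\kappa\le\kappa_0$. If
$\lambda<(1-\varepsilon)s$, then Chebyshev's inequality gives $\Pr[S=s]\le1/(\varepsilon^2s)$.
Otherwise, the variance of $S$ is at least $d=(1-\kappa_0)(1-\varepsilon)s$. The characteristic
function of $S$ at $u$ has squared modulus
\[
\prod_i\bigl(1-2\theta_i(1-\theta_i)(1-\cos u)\bigr)\le e^{-2d(1-\cos u)}.
\]
By Fourier inversion and Laplace's method,
\[
\Pr[S=s]\le\frac1{2\pi}\int_{-\pi}^{\pi}e^{-d(1-\cos u)}\,du=\frac{1+o(1)}{\sqrt{2\pi d}}
\qquad(d\to\infty).
\]
Since $\rho_s\sim(2\pi s)^{-1/2}$, there is an $s_0=s_0(\varepsilon,\kappa_0)$ such that, in both
cases,
\[
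\frac{\Pr[S=s]}{\rho_s}\le\frac{1+\varepsilon}{\sqrt{(1-\kappa_0)(1-\varepsilon)}}
\qquad\text{for all } s\ge s_0.
\]
Using \eqref{eq:smalls} for $s<s_0$, we see that $\gamma(\kappa_0)$ is finite. Taking
$\kappa_0=\varepsilon$ also shows that
$\limsup_{\kappa\to0}\gamma(\kappa)\le(1+\varepsilon)/(1-\varepsilon)$. As $\varepsilon$ is arbitrary,
the lemma follows. \qed

\section*{Appendix B}

We prove Lemma~\ref{lem:oM}. The first step is the inequality
\begin{equation}\label{eq:J}
\frac1{V(\om,t)}\le J(\om):=t\int_0^1\zeta^{t-1}(1+\zeta)^{-\om}\,d\zeta.
\end{equation}
Clearly $J(\om)\ge2^{-\om}$, which settles the case $\om<t$. For $\om\ge t$, let
$F(\zeta)=(1+\zeta)^{-\om}\sum_{j<t}\binom\om j\zeta^j$. On differentiating, the sum telescopes to
$F'(\zeta)=-t\binom\om t\zeta^{t-1}(1+\zeta)^{-\om-1}$. Hence
\[
1=F(1)-\int_0^1F'(\zeta)\,d\zeta
\le V(\om,t-1)\,2^{-\om}+\binom\om tJ(\om)\le V(\om,t)J(\om),
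\]
which is \eqref{eq:J}. Substituting into \eqref{eq:oM} and using the binomial theorem, we get
\[
\oM(m+1,t)\le2t\int_0^1\zeta^t\mu_1(\zeta)^{-m}\,\frac{d\zeta}{\zeta}.
\]

Now put $\zeta=zw$. Since $t=m\psi(z)$, we have
$\zeta^t\mu_1(\zeta)^{-m}=z^t\mu_1(z)^{-m}e^{-tH(w)}$, where
\[
H(w)=\int_1^w\Bigl(\frac{\psi(zu)}{\psi(z)}-1\Bigr)\frac{du}u
=\int_1^w\eta(u)\Bigl(1-\frac1u\Bigr)du,
\qquad \eta(u)=\frac{2-z^2u}{(1+zu)(2+zu)}.
\]
The function $\eta$ is decreasing on $(0,1/z]$, and is at least $\frac16$ there. Let
$H_0(w)=w-1-\ln w$. Then $H(w)\ge H_0(w)/6$ on $(0,1/z]$, and $H(w)\ge\eta(w_0)H_0(w)$ whenever
$w\le w_0$ and $1\le w_0\le1/z$. Define
\[
\Theta(x)=\int_0^\infty e^{-xH_0(w)}\,\frac{dw}w=e^xx^{-x}\Gamma(x),
\]
so that $t\,\Theta(t)=1/\rho_t$. It follows that the inequality of the lemma holds with
\[
\beta(z)=\max\Bigl\{1,\ \sup_{t\ge1}\frac1{\Theta(t)}\int_0^{1/z}e^{-tH(w)}\,\frac{dw}w\Bigr\},
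\]
where $t$ ranges over the positive integers.

By Stirling's formula, $\sqrt x\,\Theta(x)$ is continuous and positive on $[\frac16,\infty)$, and tends
to $\sqrt{2\pi}$. So $\Theta(t/6)/\Theta(t)$ is bounded for $t\ge1$, and therefore $\beta$ is bounded.
For the same reason, $\Theta(ct)/\Theta(t)\to1$ as $c\to1$, uniformly in $t\ge1$.

Finally, fix $w_0\ge10$, and let $z\le1/w_0$. For $w\ge w_0$ we have $H_0(w)\ge w/2$. Splitting the
integral at $w_0$, and using $t\,\Theta(t)\ge1$, we obtain
\[
\frac1{\Theta(t)}\int_0^{1/z}e^{-tH(w)}\,\frac{dw}w
\le\frac{\Theta(\eta(w_0)t)}{\Theta(t)}+\frac1{w_0\Theta(t)}\int_{w_0}^\infty e^{-tw/12}\,dw
\le\frac{\Theta(\eta(w_0)t)}{\Theta(t)}+\frac{12}{w_0}.
\]
As $z\to0$, we have $\eta(w_0)\to1$, so $\limsup_{z\to0}\beta(z)\le1+12/w_0$. Letting $w_0\to\infty$
completes the proof. \qed

\end{document}
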